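# Training Loss Sets the Price of Training-Free Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free samplers steer a pretrained flow toward a condition in order to beat rejection sampling, which needs about $1/p$ samples when the condition has probability $p$. We ask when this is possible, in the worst case over data distributions, for a black-box velocity field known only to have excess training loss at most $\varepsilon^2$.

For data in $[-1,1]^d$, with $\varepsilon$ and $p$ inverse polynomial in $d$, every sampler needs $1/(p\,\mathrm{polylog}\,d)$ velocity evaluations. This holds for each classifier that rejects a constant fraction of the cube and accepts an inverse-polynomial fraction.

For log-Lipschitz likelihoods of a fixed number of linear features, we determine what further training buys. Let $R$ be the radius of the data in units of the range of these features. For large $R$ and $n$, the optimal cost at error $\varepsilon\approx R^{-n}$ is the best ratio within which a degree-$n$ polynomial approximates the likelihood plus $p$. This holds up to polynomial factors, provided the ratio is below $e^{d/16}$. For the linear reward $Lx_1$, which is easy with exact scores, we obtain the exact exponent when $R\to\infty$ and $\log(dR)\ll L\le d/32$. The cost falls from exponential to polynomial at $\varepsilon=R^{-(1+o(1))L}$.

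## 1. Introduction

A flow matching model (Lipman et al., 2023; Liu et al., 2023) generates samples from a data distribution $\mu$. Many applications call instead for the conditional distribution $\mu(\cdot|y)\propto\ell\,\mu$, where $\ell=\tilde p(y|\cdot)$ is a likelihood supplied after training.

There are two ways to obtain it without retraining. One can generate unconditional samples and filter them, at a cost inversely proportional to the probability of $y$. Or one can steer the generation. The Training-Free Targeted Flow (TFTF) of Qu and Liu (2026) steers by combining likelihood gradients, injected noise and resampling with a look-ahead function. Its guarantee assumes an exact velocity field and infinitely many particles, so it does not show that steering is cheaper than filtering. With exact scores, steering can be exponentially cheaper: Moitra et al. (2026a) sample linear rewards in polynomial time. They leave the effect of score errors open.

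In this paper, we study the cost of conditional sampling when the only guarantee on the network is the one that training provides, a small mean squared error. This raises two difficulties. A lower bound must conceal a part of the data whose probability is far larger than the loss, so the network cannot simply omit it. An algorithm must learn about the condition early in the generation, while querying only inputs on which the loss constrains the network.

Both difficulties are resolved by comparing two time scales. A sample can commit to one of many distant clusters while the features read by the likelihood are still buried in noise. At that time, their moments of degree $n$ affect the velocity at order about $R^{-n}$. If the error is larger, it can conceal which cluster satisfies the condition. If it is smaller, the moments can be recovered by probing later times and extrapolating back.

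We obtain three results. First, at any polynomial accuracy, no sampler needs substantially fewer evaluations than rejection sampling needs samples. This holds for every classifier satisfying two volume conditions (Theorem 2). Second, for likelihoods of a fixed number of linear features, we give upper and lower bounds at every accuracy, with thresholds that agree to first order for large $R$ and $n$ (Theorem 3). Third, for a linear reward we compute the resulting exponent (Corollary 4). All results are worst-case statements about the number of network evaluations.

## 2. Background

### 2.1 Flow Matching Models

Let $\mu$ be supported in a known compact convex set $\mathcal X\subset\{x\in\mathbb R^d:|x|\le R\}$, with $R\ge1$. For independent $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$, put $X_t=tX+(1-t)\xi$. The exact velocity is $v(x,t)=\mathbb E[X-\xi\mid X_t=x]$.

We use the coordinates $\lambda=t^2/(1-t)^2$ and $\theta=tx/(1-t)^2$. In them $X_t$ becomes $\theta_\lambda=\lambda X+\sqrt\lambda\,\xi$. The law of $X$ given $\theta_\lambda=\theta$ is
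$$\mu_{\theta,\lambda}=\frac{K\mu}{Z(\theta,\lambda)},\qquad K(x)=e^{\theta\cdot x-\lambda|x|^2/2},\qquad Z(\theta,\lambda)=\int K\,d\mu .$$
Its mean $m=\nabla_\theta\log Z$ is the one-step prediction $x+(1-t)v(x,t)$ used in TFTF. We call it the denoiser.

### 2.2 Training Loss and Query Cost

A model is a measurable field $\hat v$, with denoiser $\hat m=x+(1-t)\hat v$. Its excess loss under the flow matching objective is
$$\mathcal L=\int_0^1\mathbb E|\hat v-v|^2(X_t,t)\,dt=\int_0^\infty \mathrm{err}(\lambda)\frac{d\lambda}{2\sqrt\lambda},\qquad \mathrm{err}(\lambda)=\mathbb E|\hat m-m|^2(\theta_\lambda,\lambda).\tag{1}$$
Our algorithms project $\hat m$ onto $\mathcal X$, which can only reduce its error.

Fix a known measurable $\ell:\mathcal X\to[0,1]$, a level $p\in(0,1/4]$ and a tolerance $\delta\in(0,1]$. Write $\mu(\ell)=\int\ell\,d\mu$ and $\ell_p=\ell+p$. A sampler is a randomized algorithm that adaptively evaluates $\hat v$ at points of $\mathbb R^d\times[0,1)$. All other computation is free.

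Let $\mathsf Q(\varepsilon)$ be the least number of evaluations with which some sampler achieves
$$W_1\big(\text{output law},\,\mu(\cdot|y)\big)\le\delta$$
for every $\mu$ on $\mathcal X$ with $\mu(\ell)\ge p$ and every model with $\mathcal L\le\varepsilon^2$.

**Remark.** The models in our lower bounds are smooth, and the bounds remain valid if an evaluation also returns all derivatives. They therefore apply to TFTF and its nested version, with any noise schedule, guidance scale and resampling interval.

### 2.3 Rejection Sampling

Filtering works as soon as the loss is somewhat below $p$.

**Proposition 1** (Proof in Appendix A). *Suppose $\log\ell_p$ is $L$-Lipschitz, with $L\ge1$. Let $B=(2dRL\log(2/p)/\delta)^C$ for a suitable absolute constant $C$. If $\varepsilon^2\le p/B$, then $\mathsf Q(\varepsilon)\le B/p$.*

## 3. The Cost of Training-Free Conditional Sampling

### 3.1 Polynomially Accurate Models

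Let $\mathrm{vol}$ denote the uniform probability measure on the cube.

**Theorem 2** (Proof in Appendix B.2). *Fix $b\ge1$ and $\eta_0>0$, and let $n=\lceil16b+16\rceil$. There are $c,d_0>0$, depending only on $b$ and $\eta_0$, such that the following holds for $d\ge d_0$ and $\mathcal X=[-1,1]^d$. Suppose $p\ge d^{-b}$ and*
$$\mathrm{vol}\{\ell\le p\}\ge\eta_0,\qquad \eta_1:=\mathrm{vol}\{\ell\ge1/2\}\ge d^{-b}.$$
*Then, for $\varepsilon^2\ge d^{-b}$,*
$$\mathsf Q(\varepsilon)\ \ge\ \frac{c}{p\,\log^n(e/\eta_1)}-2 .$$

The bound holds for each such classifier, even though the sampler knows it completely. The loss may be smaller than $p$ by any fixed power of $d$. When $\log\ell_p$ is Lipschitz, Proposition 1 matches the bound up to a polynomial whose degree does not depend on $b$.

### 3.2 What Further Training Buys

Suppose now that $\ell$ depends on $k$ linear features. After rotation and scaling, these are $u=(x_1,\dots,x_k)$, and we take
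$$\mathcal X=\{x:\ |x|\le R,\ u\in[-1,1]^k\}.$$
We regard $\ell$ as a function on $[-1,1]^k$ and define
$$\kappa_n=\min\{\kappa:\ \ell_p\le q\le\kappa\,\ell_p\text{ on }[-1,1]^k\text{ for some polynomial }q\text{ of degree}\le n\}.$$
The number $\kappa_0\le2/p$ corresponds to rejection sampling, and $\kappa_n$ is nonincreasing in $n$.

**Theorem 3** (Proof in Appendices B.3 and C). *Suppose $\log\ell_p$ is $L$-Lipschitz, with $L\ge1$. Let $n\ge1$ and $N=\lceil n+\log(dRL/(p\delta))\rceil$. There is a constant $C$, depending only on $k$, such that:*

*(a) If $d\ge2k$, $R\ge40\sqrt k$ and $\varepsilon\ge\sqrt R\,\big(C(\log R)^2/R\big)^n$, then*
$$\mathsf Q(\varepsilon)\ge\tfrac14\min(\kappa_n,e^{d/16})-2 .$$

*(b) If $\varepsilon\le R^{-n}e^{-CN}$, then*
$$\mathsf Q(\varepsilon)\le\kappa_n\,(dRLN/\delta)^C .$$

*Both statements also hold for $\mathcal X=[-1,1]^d$ with $R=\sqrt d$.*

Whenever $N=o(n\log R)$, both thresholds are $\varepsilon=R^{-(1+o(1))n}$. In this regime, on the cube, each factor $d$ in training loss buys one degree of polynomial approximation.

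**A higher-order look-ahead.** The sampler in (b) follows the stochastic flow of Qu and Liu with $\alpha(t)=1/t$ and corrects it at the end, as TFTF does. It replaces their look-ahead $\ell(m)$ by $\mathbb E[q(u)\mid\theta_\lambda]$. The guided flow then targets $q\mu$, and the final correction costs a factor of order $\kappa_n$.

**Probing later times.** Moments of $u$ are derivatives of $Z$, so they can be found by shifting $\theta$. Early in the generation, however, a useful shift leaves the region that the loss controls. We therefore draw fresh noise $\xi$ and move to the later points
$$P_s=(\theta+s\xi,\ \lambda+s^2),\qquad s\asymp\sqrt N/R .$$
There, shifts of size $N/R$ change probabilities by only $e^{O(N)}$. The unnormalized moments are entire functions of $s$, so we can extrapolate them to $s=0$.

**Algorithm 1: Sampling with a probed look-ahead**

1. Choose a polynomial $q$ of degree at most $n$ with $\ell_p\le q\le e^2\kappa_n\ell_p$, as in Appendix C.
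2. Starting from $\theta=0$, simulate $d\theta=\mathsf{Drift}(\theta,\lambda)\,d\lambda+dW$ on a randomly shifted grid up to $\lambda=T$.
3. To evaluate $\mathsf{Drift}$, estimate the unnormalized integrals of $q$ and $xq$ at several probes $P_s$. Extrapolate both to $s=0$ and return their ratio.
4. Project $\theta_T/T$ onto $\mathcal X$ to obtain $x$. Accept it with probability $\ell(x)/q(x)$. Otherwise return to step 2.

## 4. Examples

### 4.1 A Linear Reward

Take $k=1$, $\ell(x)=e^{L(x_1-1)}$ and $p=e^{-2L}$, so that every $\mu$ on $\mathcal X$ is admissible. For $0<a\le1$, put
$$\phi(a)=\int_a^1\sqrt{1-a/s}\;ds=\sqrt{1-a}-a\,\mathrm{artanh}\sqrt{1-a}.$$

**Corollary 4** (Proof in Appendix D.1). *Let $R\to\infty$, with $\log(dR/\delta)=o(L)$ and $L\le d/32$. For fixed $0<a<1$,*
$$\mathsf Q(R^{-aL})=\exp\big((2\phi(a)+o(1))L\big).$$
*For fixed $a>1$, $\mathsf Q(R^{-aL})$ is polynomial in $d,R,L$ and $1/\delta$.*

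The function $\phi$ decreases from $1$ to $0$. By Proposition 1, the model already determines the conditional distribution at $\varepsilon=e^{-(1+o(1))L}$. Sampling it at subexponential cost requires the much smaller error $R^{-(1-o(1))L}$.

This gap is specific to mean squared error. Under a uniform inverse-polynomial bound on $\hat m-m$, the shifted denoiser $\hat m(\theta+Le_1,\lambda)$ of Moitra et al. (2026a) has polynomial cost, by Lemma 6 below with $g=2\ell$.

### 4.2 Classifiers with Adversarial Examples

The volume conditions in Theorem 2 can be replaced by the existence of many adversarial examples.

**Corollary 5** (Proof in Appendix D.2). *Fix $b,\beta>0$ and $\gamma\in(0,1]$, and let $\mathcal X=[-1,1]^d$. Suppose there are at least $1/p$ points $z_j\in\mathcal X$ at mutual distances at least $\gamma\sqrt d$. Suppose each has a perturbation $w_j$, with $z_j+w_j\in\mathcal X$ and $|w_j|\le d^{1/2-\beta}$, such that*
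$$\ell(z_j+w_j)\ge1/2,\qquad \ell(z_j+sw_j)\le p\quad(0\le s\le1/2).$$
*Then $\mathsf Q(\varepsilon)\ge c/p-2$ for $\varepsilon^2\ge d^{-b}$ and $d\ge d_0$, where $c,d_0>0$ depend only on $b,\beta,\gamma$.*

## 5. Related Work

Sequential Monte Carlo gives asymptotically exact conditional samplers for diffusions and flows (Wu et al., 2023; Qu and Liu, 2026). Finite-particle analyses treat approximate transition kernels (Strasman et al., 2026) and imperfect value functions (Golowich et al., 2026). With exact scores, Bruna and Han (2024) handle certain quadratic likelihoods, and Moitra et al. (2026a,b) handle linear and low-rank convex rewards. Corollary 4 answers the question of Moitra et al. about score errors for linear rewards under the training loss, in the stated regime.

The closest lower bound is that of Gupta et al. (2024). Assuming one-way functions, they show that posterior sampling is hard with $L^2$-accurate scores, for a particular operator with polynomially many measurements. Their bound allows access to the network weights and concerns typical observations. Ours counts evaluations for a fixed observation. In exchange, it is unconditional, applies to each likelihood separately, and tracks the accuracy of the model. The idea of attaching to a key one of two patterns that look alike at high noise is theirs. Xun and Price (2026) prove query lower bounds for unconditional sampling.

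We also use the duality between moment matching and polynomial approximation (Lepski et al., 1999), Girsanov bounds for diffusion samplers (Chen et al., 2023), and weighted potential theory (Saff and Totik, 1997). Posterior moments were obtained from derivatives of a denoiser by Manor and Michaeli (2024). Interpolating along a random curve to correct an oracle that is right on average goes back to Lipton (1991).

## 6. Conclusion

For the classifiers of Theorem 2, a polynomially small training loss gives steering almost no worst-case advantage over filtering. A proof that methods such as TFTF have such an advantage must therefore use more about the data or the network. For likelihoods of a few linear features, we found the rate at which a smaller loss reduces the cost. The matching sampler needs extreme precision and is not proposed for practice. The sharp trade-off for bounded $R$, or for growing $k$, remains open.

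## Appendix A. Sampling from an Approximate Drift

For positive $g$, let $\mu^g\propto g\mu$, and let $m^g$ be its denoiser. The acceptance probability below may be exponentially small, so we need relative error bounds.

**Lemma 6.** *Let $\mu(\ell)\ge p$, and let $g$ be a known function with $\ell_p\le g\le\kappa\ell_p$, where $\kappa\le20/p$. Suppose $\log g$ and $\log\ell_p$ are $L'$-Lipschitz, with $L'\ge1$. Put $B=(2dRL'\log(2/p)/\delta)^C$ for a large absolute constant $C$. Let $\mathsf{Drift}$ be a randomized routine with values in $\mathcal X$ such that, for $X\sim\mu^g$,*
$$\int_0^B\mathbb P\big(|\mathsf{Drift}-m^g|(\theta_\lambda,\lambda)>1/B\big)\,d\lambda\le p/B.\tag{2}$$
*Then $\kappa B$ calls suffice to sample $\mu(\cdot|y)$ within $\delta$ in $W_1$.*

*Proof.* Here "polynomial" refers to $2dRL'\log(2/p)/\delta$. For a large absolute constant $C'$, put
$$\rho=\frac{\delta}{C'R},\qquad \zeta=\frac{\rho p}{20},\qquad a^2=\frac{\rho^2}{8\log(8/\zeta)} .$$
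The ideal process is $\theta_\lambda=\lambda X+W_\lambda$, with $X\sim\mu^g$. By Lévy's characterization, it solves $d\theta=m^g\,d\lambda+d\bar W$ for a Brownian motion $\bar W$ in its own filtration. Choose a polynomial $T$ with $\mathbb P(|W_T|/T>\rho/L')\le\zeta$.

The simulated process uses the grid $\lambda_j=(j-V)h$, $j\ge1$, where $V$ is uniform on $(0,1)$. Its drift is zero before $\lambda_1$ and $\mathsf{Drift}(\theta_{\lambda_j},\lambda_j)$ on $[\lambda_j,\lambda_{j+1})$. Let $\mathbb P$ and $\hat{\mathbb P}$ be the two path laws on $[0,T]$. We include $V$ and the random seeds of the routine in the initial $\sigma$-field.

*Comparing the drifts.* Let $\Delta$ be the simulated drift minus the ideal drift. Under $\mathbb P$, the routine errs by more than $1/B$ at some grid point with probability at most $p/(Bh)$, by (2). The motion $W$ moves more than $h^{1/4}$ from the start of some grid cell with probability at most $2d(T/h+1)e^{-1/(2d\sqrt h)}$.

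The derivatives of $m^g$ are covariances, so $m^g$ is $R^2$-Lipschitz in $\theta$ and $R^3$-Lipschitz in $\lambda$. Outside the two events above,
$$\int_0^T|\Delta|^2\le R^2h+T\big(1/B+2R^3h+R^2h^{1/4}\big)^2 .$$
Choose $1/h$, and then $B\ge T$, to be large polynomials, so that this is at most $a^2$ and the two probabilities sum to at most $\zeta/2$.

*Comparing the laws.* Both drifts are bounded. By Girsanov's theorem, the log-likelihood ratio is the continuous process $Y=\int\Delta\cdot d\bar W-\frac12\int|\Delta|^2$. Let $\tau$ be the first time that $|Y|=\rho$. The exponential martingale inequality gives
$$\mathbb P(\tau\le T)\le\zeta/2+2e^{-\rho^2/(8a^2)}\le\zeta .$$
Stopping at $\tau$ gives $\hat{\mathbb P}(\tau\le T)\le e^\rho\zeta$. Hence every path functional $F$ with values in $[0,1]$ satisfies
$$|\hat{\mathbb E}F-\mathbb EF|\le2\rho\,\mathbb EF+2\zeta.\tag{3}$$

*Accepting a sample.* Let $\hat X$ be the projection of $\theta_T/T$ onto $\mathcal X$. Accept it with probability $r(\hat X)$, where $r=\ell/g$. Put $A=\mathbb E\,r(X)=\mu(\ell)/\mu(g)$. Then
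$$A\ge\frac1{2\kappa},\qquad \zeta\le2\rho A,\qquad \mathbb E[(\ell_p/g)(X)]\le2A .$$
If $|x'-x|\le\rho/L'$, then $|r(x')-r(x)|=O(\rho)\,\ell_p(x)/g(x)$. Combining this with (3) and the choice of $T$, every 1-Lipschitz $f:\mathcal X\to[0,2R]$ satisfies
$$\hat{\mathbb E}[(rf)(\hat X)]=\mathbb E[(rf)(X)]+O(R\rho A),\qquad \hat{\mathbb E}\,r(\hat X)=A(1+O(\rho)).$$
An accepted sample is therefore within $O(R\rho)$ of $\mu(\cdot|y)$ in $W_1$. Among $O(\kappa\log(1/\rho))$ independent trials, one is accepted with probability at least $1-\rho$. If none is, return any point of $\mathcal X$. Each trial makes at most $T/h+1$ calls. ∎

*Proof of Proposition 1.* Apply Lemma 6 with $g\equiv2$, $\kappa=2/p$ and $\mathsf{Drift}=\hat m$. By Markov's inequality and (1), the left side of (2) is at most $2B^{5/2}\varepsilon^2$. Enlarging $C$ gives the statement. ∎

## Appendix B. Lower Bounds

### B.1 Concealing One Cluster

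Let $\Pi$ be an orthogonal projection, and let $z_1,\dots,z_M$ be points of its range at mutual distances at least $D$. Let $\nu_0^j,\nu_1^j$ be probability measures on $\mathcal X\cap\{|\Pi x-z_j|\le D/8\}$. Suppose that, for some $a\ge p$ and all $j$,
$$\nu_0^j(\ell)\le a,\qquad \nu_1^j(\ell)\ge Ma.\tag{4}$$
Define
$$\mu_0=\frac1M\sum_i\nu_0^i,\qquad \mu_j=\mu_0+\frac{\nu_1^j-\nu_0^j}{M},$$
with denoisers $m_0$ and $m_j$. Since $\int(x-m_0)K\,d\mu_0=0$,
$$m_j-m_0=\frac{\int(x-m_0)K\,d(\nu_1^j-\nu_0^j)}{M\int K\,d\mu_j}.\tag{5}$$
Write $\mathbb E_j$ for expectation when $X\sim\mu_j$, and put
$$\mathcal E(\Lambda)=\max_j\sup_{\lambda\le\Lambda}\mathbb E_j|m_j-m_0|^2(\theta_\lambda,\lambda).$$

**Lemma 7.** *Suppose $\delta<3D/32$ and, for some $\Lambda>0$,*
$$\varepsilon^2\ge\sqrt\Lambda\,\mathcal E(\Lambda)+\frac{121R^2}{D}e^{-\Lambda D^2/128}.$$
*Then $\mathsf Q(\varepsilon)>M/4-1$.*

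*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Define
$$\chi_j=\psi(\lambda/\Lambda)\prod_{i\ne j}\psi\left(\frac1D\Big\langle\frac\theta\lambda-\frac{z_i+z_j}2,\ \frac{z_j-z_i}{|z_j-z_i|}\Big\rangle\right).$$
These functions are smooth and have disjoint closed supports. As the model for $\mu_j$, take
$$\hat m_j=m_0+\chi_j(m_j-m_0).$$

*The loss.* Times $\lambda\le\Lambda$ contribute at most $\sqrt\Lambda\,\mathcal E(\Lambda)$ to (1).

For $\lambda\ge\Lambda$, let $A,B_0,B_1$ be the densities of $\theta_\lambda$ under the measures $\frac1M\sum_{i\ne j}\nu_0^i$, $\frac1M\nu_0^j$ and $\frac1M\nu_1^j$. Conditionally on lying outside cluster $j$, the two posteriors agree. Hence
$$(A+B_1)|m_j-m_0|^2\le4R^2(A+B_1)\Big(\frac{B_0}{A+B_0}+\frac{B_1}{A+B_1}\Big)\le4R^2(B_0+2B_1).$$
If $X$ lies in cluster $j$, then $\chi_j\ne1$ requires one of $M-1$ standard normal variables to fall below $-\sqrt\lambda D/8$. So $B_0$ and $B_1$ each have integral at most $e^{-\lambda D^2/128}$ over $\{\chi_j\ne1\}$. It follows that $\mathrm{err}(\lambda)\le12R^2e^{-\lambda D^2/128}$. Integrating in (1) gives the second term in the hypothesis. By (4), also $\mu_j(\ell)\ge p$, so every pair $(\mu_j,\hat m_j)$ is admissible.

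*The search.* Run a sampler with budget $Q\le M/4-1$ on $m_0$. Each query lies in the support of at most one $\chi_j$. The output $x$ satisfies $|\Pi x-z_j|<D/2$ for at most one $j$. So for some $j$, with probability at least $3/4$, neither happens. On that event, the run on $\hat m_j$ is identical, even if derivatives are returned.

By (4), $\mu_j(\cdot|y)$ puts mass at least $1/2$ on $\{|\Pi x-z_j|\le D/8\}$. Any coupling with the output must therefore move mass $1/4$ by at least $3D/8$. The error is at least $3D/32$. ∎

The conclusion is trivial for $M<4$, so we ignore that case below.

### B.2 Proof of Theorem 2

We use two inequalities of Carbery and Wright (2001). For the uniform probability measure on a convex body and a nonzero polynomial $q$ of degree at most $n$,
$$\mathbb P(|q|\le s\|q\|_2)\le Cn\,s^{1/n}\quad(s>0),\qquad \|q\|_r\le(Cr)^n\|q\|_2\quad(r\ge2),\tag{6}$$
where $C$ is absolute. Put $H=\{\ell\ge1/2\}$ and $O=\{\ell\le p\}$. Throughout, $d$ is large in terms of $b$ and $\eta_0$.

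*Step 1: choosing the clusters.* Take $d'=\lfloor\sqrt d\rfloor$ disjoint blocks of $d'$ coordinates. Relative entropy with respect to a product measure is superadditive over blocks. So on some block, the marginals of $\mathrm{vol}(\cdot|H)$ and $\mathrm{vol}(\cdot|O)$ both have relative entropy at most $\log(1/(\eta_0\eta_1))/d'=o(1)$.

Let $\Pi$ project onto this block. By Pinsker's inequality, at least half of the points $z\in[-1,1]^{d'}$ have the following property: in the slice $\{\Pi x=z\}$, the sets $H$ and $O$ have relative volumes at least $\eta_1/2$ and $\eta_0/2$.

A ball of radius $D=\sqrt{d'}/4$ covers at most a fraction $(\sqrt{2\pi e}/8)^{d'}<0.6^{d'}$ of $[-1,1]^{d'}$. We can therefore greedily choose $\lceil d^b\rceil$ such points at mutual distances at least $D$.

*Step 2: matching moments.* Fix a chosen slice, with its uniform probability measure $\sigma$. Let $q$ have degree at most $n$. The first inequality in (6) gives $\|q\|_2\le C_{n,\eta_0}\|q\mathbf 1_O\|_2$. Hölder's inequality and the second, with $r=2+\log(2/\eta_1)$, then give
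$$\Big|\frac1{\sigma(H)}\int_Hq\,d\sigma\Big|\le e\|q\|_r\le\Theta\,\|q\mathbf 1_O\|_2,\qquad\Theta=C'_{n,\eta_0}\log^n(e/\eta_1).$$
By Riesz representation, there is a function $\varphi$ supported in $O$, with $\|\varphi\|_2\le\Theta$, such that
$$f=\mathbf 1_H/\sigma(H)-\varphi$$
is orthogonal to all polynomials of degree at most $n$. Moreover $\|f\|_2\le d^b$ and $\|f_+\|_1=\|f_-\|_1\in[1,\Theta]$.

Let $\nu_1^j\propto f_+\sigma$ and $\nu_0^j\propto f_-\sigma$. Then $\nu_0^j(\ell)\le p$ and $\nu_1^j(\ell)\ge1/(2\Theta)$. Thus (4) holds with $a=p$ and $M=\lfloor1/(2\Theta p)\rfloor\le d^b$.

*Step 3: noise suppresses high degrees.* First let $X$ be uniform on $[-1,1]$, and put $\mathcal TF=\mathbb E[F(X)|\theta_\lambda]$, with $\lambda\le1/4$. Let $p_i$ be the orthonormal Legendre polynomials.

In $\int p_iK$ we may subtract from $K$ its Taylor polynomial of degree $i-1$. Cauchy's estimate on the circle of radius $\lambda^{-1/2}$ bounds the remainder by $2\lambda^{i/2}e^{|\theta|/\sqrt\lambda+1/2}$. Also $Z\ge e^{-|\theta|-\lambda/2}$ and $|\theta_\lambda|/\sqrt\lambda\le1+|\xi|$. Hence $\|\mathcal Tp_i\|_2\le C\lambda^{i/2}$.

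For $i\ge1$, the function $\mathcal Tp_i$ is orthogonal to $\mathcal T1=1$. By Cauchy–Schwarz,
$$\Big\|\mathcal T\sum_ia_ip_i\Big\|_2^2\le a_0^2+C^2\sum_{i\ge1}(2\lambda)^ia_i^2\le\sum_{i\ge0}(C'\lambda)^ia_i^2 .$$
This is an inequality between positive operators, so it tensorizes. On a cube of any dimension, if $C'\lambda\le1$ and $F$ is orthogonal to all polynomials of degree below $n$, then
$$\|\mathcal TF\|_2\le(C'\lambda)^{n/2}\|F\|_2 .$$

*Step 4: the loss.* Under any data distribution, $\theta_\lambda$ has density $Z$ with respect to $\mathcal N(0,\lambda I)$. So (5) gives, with $X\sim\sigma$ on the right,
$$\mathbb E_j|m_j-m_0|\le\mathbb E\big|\mathbb E[(X-m_0)f(X)\mid\theta_\lambda]\big|\le\sum_{i=1}^d\big(\|\mathcal T(x_if)\|_2+\|\mathcal Tf\|_2\big).$$
Both $f$ and $x_if$ are orthogonal to polynomials of degree below $n$. Since $|m_j-m_0|\le2\sqrt d$, Step 3 yields
$$\mathcal E(\Lambda)\le4d^{b+3/2}(C'\Lambda)^{n/2}.$$
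Take $\Lambda=d^{-1/4}$. As $n/8\ge2b+2$, we get $\mathcal E(\Lambda)=o(d^{-b})$. Also $\Lambda D^2\asymp d^{1/4}$ and $3D/32>1$. Lemma 7 gives $\mathsf Q(\varepsilon)>M/4-1$, which is the claim. ∎

### B.3 Proof of Theorem 3(a)

For small clusters there is a sharper estimate.

**Lemma 8.** *In the setting of B.1, let $\Pi=I$, $|z_j|\le R$ and $D=\gamma R$, with $\gamma\le1$ and $\delta<3D/32$. Suppose $\nu_0^j$ and $\nu_1^j$ are supported within distance $\omega R$ of $z_j$, where $\omega\le\gamma/8$, and have equal moments up to degree $n\ge1$. Then $\mathsf Q(\varepsilon)>M/4-1$ whenever*
$$\varepsilon^2\ge R\big(C_\gamma\,\omega\log^2(1/\omega)\big)^{2n}.$$

*Proof.* Put $S=256\gamma^{-2}n\log(1/\omega)\ge n$, $\Lambda=S/R^2$ and $\rho=n/(S\omega)$. We claim that
$$\mathcal E(\Lambda)^{1/2}\le16R\,(e^9/\rho)^n.\tag{7}$$
This is trivial if $\rho<2$, so suppose $\rho\ge2$ and $\lambda\le\Lambda$.

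Write $x=z_j+w$ and $\vartheta=\theta-\lambda z_j$. Then $K(x)=K(z_j)f(w)$, where $f(w)=e^{\vartheta\cdot w-\lambda|w|^2/2}$.

In the numerator of (5), we may subtract from $f$ its Taylor polynomial of degree $n-1$. Cauchy's estimate for $s\mapsto f(sw)$ on $|s|=\rho$ bounds the remainder by
$$2\rho^{-n}\exp\big(\rho|\vartheta\cdot w|+\rho^2\omega^2S/2\big).$$
The denominator of (5) is at least $K(z_j)\int f\,d\nu_1^j$, and $1/\int f\,d\nu_1^j\le\int f^{-1}d\nu_1^j$ by Jensen's inequality. Therefore
$$|m_j-m_0|\le4R\rho^{-n}\iint e^{\rho|\vartheta\cdot w|+|\vartheta\cdot w'|+\rho^2\omega^2S}\,d(\nu_0^j+\nu_1^j)(w)\,d\nu_1^j(w').$$
At $\theta=\theta_\lambda$ we have $|\vartheta\cdot w|\le2\omega S+\sqrt\lambda\,|\xi\cdot w|$. The integrand thus has $L^2$ norm at most
$$2\exp\big(4\rho\omega S+5\rho^2\omega^2S\big)\le2e^{9n}.$$
Minkowski's inequality gives (7).

The loss bound in Lemma 7 is now at most
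$$256R\sqrt S\,(e^9S\omega/n)^{2n}+121R\gamma^{-1}\omega^{2n},$$
which has the stated form. ∎

*Proof of Theorem 3(a).* Let $M=\lceil\min(\kappa_n,e^{d/16})\rceil-2$, so that $M+1<\kappa_n$. The open convex set
$$\{f\in C([-1,1]^k):\ \ell_p<f<(M+1)\ell_p\}$$
contains no polynomial of degree at most $n$. By the Hahn–Banach theorem, some nonzero signed measure $\sigma=\sigma_+-\sigma_-$ annihilates these polynomials and is nonnegative on the set. Taking the infimum over the set gives
$$\sigma_+(\ell_p)\ge(M+1)\,\sigma_-(\ell_p).$$
The two parts have equal mass. Normalize them to probability measures $\nu_1$ and $\nu_0$, and put $a=\nu_0(\ell_p)\ge p$. Then $\nu_0(\ell)\le a$ and $\nu_1(\ell)\ge(M+1)a-p\ge Ma$.

By greedy packing and Hoeffding's inequality, there are at least $e^{(d-k)/8}\ge M$ points
$$z_j\in\{0\}^k\times\{\pm R/(2\sqrt d)\}^{d-k}$$
that pairwise differ in at least $(d-k)/4$ coordinates. Their mutual distances are at least $R/3$.

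Let $\nu_0^j,\nu_1^j$ be the translates of $\nu_0,\nu_1$ by $z_j$. They are supported in $\mathcal X$, and in the cube if $R=\sqrt d$. Apply Lemma 8 with $\gamma=1/3$ and $\omega=\sqrt k/R$. ∎

## Appendix C. Proof of Theorem 3(b)

Implicit constants depend only on $k$ and are fixed in the order in which they appear.

We use one fact about extrapolation. Take $J+1$ equally spaced nodes spanning an interval, and an outside point whose distance from the interval equals its length. The Lagrange weights $l_i$ at that point satisfy
$$|l_i|\le\binom{2J}J\binom Ji,\qquad\text{so}\qquad\sum_i|l_i|\le8^J.\tag{8}$$

*Step 1: a regular polynomial.* Let $q_0$ attain $\kappa_n$, and put $a=1/(2\sqrt kL)$. Define $q(u)$ as $e$ times the average of $q_0$ over the cube $I_u=(1-a)u+a[-1,1]^k$. Then $\deg q\le n$. Every point of $I_u$ is within $1/L$ of $u$, so
$$\ell_p\le q\le e^2\kappa_n\ell_p .$$

Markov's polynomial inequality gives $|\partial_iq_0|\le n^2a^{-1}\max_{I_u}q_0$ on $I_u$. Hence $q_0$ is at least half its maximum on a fraction $(4kn^2)^{-k}$ of $I_u$. It follows that $\log q$ is $L'$-Lipschitz with $L'=O(Ln^{2k+2})$.

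Expanding in products of Chebyshev polynomials shows that the sum $\|q\|_*$ of the absolute coefficients of $q$ is at most $e^{O(n)}\max q=e^{O(N)}$.

We will apply Lemma 6 with $g=q$. Its parameter $B$ is at most $(dRLN/\delta)^{O(1)}\le e^{O(N)}$. It remains to construct a routine satisfying (2) with polynomially many evaluations.

*Step 2: extrapolation in the noise level.* Given $(\theta,\lambda)$, draw a fresh $\xi\sim\mathcal N(0,I)$. For complex $s$, define
$$F(s)=\int(1,x)\,q(u)\,e^{s\xi\cdot x-s^2|x|^2/2}\,d\mu_{\theta,\lambda}\ \in\mathbb C^{1+d}.$$
The drift $m^q(\theta,\lambda)$ is the ratio of the last $d$ coordinates of $F(0)$ to the first, and the first is at least $p$. So it suffices to find a positive multiple of a vector within $p/(8RB)$ of $F(0)$. The routine projects the resulting ratio onto $\mathcal X$, and returns any point of $\mathcal X$ if the ratio is undefined.

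Put $s_0=\sqrt N/R$ and
$$\Gamma=\int e^{8s_0|\xi\cdot x|+32N}\,d\mu_{\theta,\lambda}.$$
Then $\mathbb E\,\Gamma\le2e^{64N}$. Except with probability $p/(2B^2)$, we therefore have
$$\Gamma\le e^{O(N)},\qquad|\xi|^2=O(dN).\tag{9}$$
Assume (9). Then $|F|\le e^{O(N)}$ on $|s|\le8s_0$.

Take the nodes $s_j=s_0(1+j/J)$, for $0\le j\le J$. Hermite's remainder formula on the circle $|s|=8s_0$ gives
$$\Big|F(0)-\sum_jl_jF(s_j)\Big|\le3^{-J}e^{O(N)}.$$
This is at most $p/(16RB)$ for some $J=O(N)$.

With $P_s=(\theta+s\xi,\lambda+s^2)$, we have
$$F(s_j)=\frac{Z(P_{s_0})}{Z(P_0)}\,e^{Y_j}G_j,\qquad Y_j=\log\frac{Z(P_{s_j})}{Z(P_{s_0})},\qquad G_j=\int(1,x)\,q\,d\mu_{P_{s_j}}.$$
The first factor is common to all $j$ and need not be computed. Since $Z(P_{s_j})/Z(P_0)\le\Gamma$, (8) shows that it suffices to find every $Y_j$ and $G_j$ within some $\epsilon_1=e^{-O(N)}$.

*Step 3: replacing $q$ by exponentials.* Let $h=1/(8R)$ and $w_i=e^{hu_i}-1$, so that $|w_i|\le2h$. Substituting $u_i=h^{-1}\log(1+w_i)$ gives a power series $q=\sum_\alpha b_\alpha w^\alpha$. Since $\sum_{i\ge1}2^{-i}/i<1$,
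$$\sum_\alpha|b_\alpha|2^{-|\alpha|}\le\|q\|_*h^{-n}.$$
The terms of degree above $N'\ge n$ contribute at most
$$\|q\|_*h^{-n}(4h)^{N'}\le\|q\|_*\,8^n2^{-N'}.$$
This is below $\epsilon_1/(4R)$ for some $N'=O(N)$. Expanding the remaining terms gives an approximation to $q$ of the form
$$\sum_{|\alpha|\le N'}c_\alpha e^{h\alpha\cdot u},\qquad\sum_\alpha|c_\alpha|\le4^{N'}\|q\|_*h^{-n}=R^ne^{O(N)}.$$

For $\beta=(h\alpha,0)\in\mathbb R^d$, let $P+\beta$ denote the shift of the first component of $P$ by $\beta$. Then
$$\int(1,x)e^{\beta\cdot x}\,d\mu_P=\frac{Z(P+\beta)}{Z(P)}\big(1,m(P+\beta)\big),$$
and the ratio is at most $e^{hN'}$. So $G_j$ is determined within $\epsilon_1$ once $m(P+\beta)$ and the logarithm of the ratio are known within some $\epsilon_2=R^{-n}e^{-O(N)}$, for $P=P_{s_j}$ and each $\beta$.

*Step 4: computing the logarithms.* Differentiating $\log Z$ gives
$$\log\frac{Z(P+\beta)}{Z(P)}=\int_0^1\beta\cdot m(P+t\beta)\,dt,$$
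$$Y_j=\int_{s_0}^{s_j}\big[\xi\cdot m-s(|m|^2+\operatorname{div}_\theta m)\big](P_s)\,ds .$$

After rescaling to $t\in[0,1]$, each integrand has the form $\int\partial_t\Phi\,e^\Phi d\mu\big/\int e^\Phi d\mu$. Here $\Phi(t,x)$ is a real polynomial in $t$ of degree at most two. By (9), $|\partial_t\Phi|\le A$ for complex $|t|\le2$, where $A=O(dN)$ is a deterministic positive integer.

On a disc of radius $1/A$ centered in $[0,1]$ we have $|\operatorname{Im}\Phi|\le1$, so $|\int e^\Phi d\mu|\ge\cos(1)\int|e^\Phi|\,d\mu$. The integrand is therefore analytic there and bounded by $2A$.

Split $[0,1]$ into $A$ equal pieces and use $r$-point Gauss–Legendre quadrature on each. The rule has positive weights and is exact to degree $2r-1$. Comparison with Taylor polynomials bounds its total error by $8A4^{-r}$. So $r=O(N\log(eR))$ suffices. The weights sum to one, so errors in the integrand are not amplified.

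The divergence enters only $Y_j$, which is needed only within $\epsilon_1$. Suppose each value of $m$ is known within $\tau$. Second derivatives of $m$ are $O(R^3)$, so forward differences with step $\epsilon_3$ give the divergence within $O(dR^3\epsilon_3+d\tau/\epsilon_3)$. A suitable $\epsilon_3=e^{-O(N)}\le1/R$ makes the first term negligible.

Consequently there is a $\tau=R^{-n}e^{-O(N)}$ with the following property. If (9) holds and $|\hat m-m|\le\tau$ at every queried point, the routine errs by at most $1/B$. It makes $(dN\log(eR))^{O(1)}$ queries.

*Step 5: the loss controls the queries.* Every query has the form
$$(\theta+s\xi+\beta,\ \lambda'),\qquad\lambda'=\lambda+s^2,$$
with deterministic $s\in[s_0,2s_0]$ and deterministic $\beta$ satisfying $|\beta|=O(N/R)$.

Let $\theta=\theta_\lambda$ with $X\sim\mu^q$. Given $X$, the queried point has law $\mathcal N(\lambda'X+\beta-s^2X,\lambda'I)$. The law appearing in the training loss is $\mathcal N(\lambda'X,\lambda'I)$. The shift between them satisfies
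$$\frac{|\beta-s^2X|^2}{\lambda'}\le\frac{2|\beta|^2}{s_0^2}+2s^2R^2=O(N).$$
Also $d\mu^q/d\mu\le e^{O(N)}$. So the joint law of $X$ and the query has a density, with respect to the training law, of $L^2$ norm $e^{O(N)}$. By Cauchy–Schwarz, the expected error at the query is at most $e^{O(N)}\sqrt{\mathrm{err}(\lambda+s^2)}$.

By (1) and Cauchy–Schwarz again,
$$\int_0^B\sqrt{\mathrm{err}(\lambda+s^2)}\,d\lambda\le e^{O(N)}\varepsilon .$$
Markov's inequality and a union bound now show that the left side of (2) is at most
$$\frac p{2B}+e^{O(N)}\frac\varepsilon\tau .$$
This is at most $p/B$ when $\varepsilon\le R^{-n}e^{-CN}$ and $C$ is large. Lemma 6, with $\kappa=e^2\kappa_n\le20/p$, completes the proof. ∎

## Appendix D. Proofs for the Examples

### D.1 Proof of Corollary 4

We first show that, for $L\ge2$ and $a=\min(1,n/L)$,
$$\log\kappa_n=2L\phi(a)+O(\log L).\tag{10}$$
Since $\ell\le\ell_p\le2\ell$, we may replace $\ell_p$ by $e^{Ls}$, where $s=x_1+1\in[0,2]$.

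Consider the scaled Marchenko–Pastur measure
$$\sigma(dt)=\frac L\pi\sqrt{\frac{2a-t}t}\,dt\quad\text{on }[0,2a].$$
It has mass $aL$ and Stieltjes transform $\int(s-t)^{-1}\sigma(dt)=L\big(1-\sqrt{1-2a/s}\big)$. Its potential $U(s)=\int\log|s-t|\,\sigma(dt)$ is continuous. By the formula for the transform, $Ls-U(s)$ is constant on $[0,2a]$. It then increases on $[2a,2]$ by
$$L\int_{2a}^2\sqrt{1-2a/s}\,ds=2L\phi(a).$$

*Lower bound.* This is trivial if $a=1$, so let $n=aL$. Suppose $e^{Ls}\le q\le\kappa e^{Ls}$ with $\deg q\le n$. The function $\log|q|-U$ is subharmonic off $[0,2a]$ and bounded above near infinity. By the maximum principle, its value at $2$ is at most its maximum on $[0,2a]$. Hence $\log\kappa\ge2L\phi(a)$.

*Upper bound.* Define $t_i$ by $\sigma[0,t_i]=2i$, for $1\le i\le aL/2$. Put $\zeta=L^{-4}$ and
$$q(s)=\prod_i\big((s-t_i)^2+\zeta^2\big),\qquad f_s(t)=\tfrac12\log\big((s-t)^2+\zeta^2\big).$$
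Then $q$ is positive and $\deg q\le n$. The distribution functions of $\sigma$ and $2\sum_i\delta_{t_i}$ differ by at most $2$. The function $f_s$ has supremum norm and total variation $O(\log L)$ on $[0,2]$. Integration by parts gives
$$\log q(s)=\int f_s\,d\sigma+O(\log L).$$
Moreover,
$$0\le\int f_s\,d\sigma-U(s)\le C\zeta^{1/4}\int|s-t|^{-1/4}\,\sigma(dt)=O(1).$$
So $\log q(s)-Ls$ has oscillation $2L\phi(a)+O(\log L)$. Rescaling $q$ proves (10).

Now let $a$ be the fixed number in the corollary and $\varepsilon=R^{-aL}$. For any fixed $a_+>a$, Theorem 3(a) eventually applies with $n=\lceil a_+L\rceil$, and $e^{d/16}\ge e^{2L}$. For any fixed $0<a_-<a$, Theorem 3(b) eventually applies with $n=\lfloor a_-L\rfloor$, because $N=O(L)$ and $R\to\infty$. Its polynomial factor is $e^{o(L)}$.

For $a<1$, let $a_\pm\to a$ and use (10). For $a>1$, choose $a_->1$, so that (10) gives $\kappa_n=L^{O(1)}$. ∎

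### D.2 Proof of Corollary 5

Let $n=\lceil(b+1)/(2\beta)\rceil$. Let $l_i$ be the Lagrange weights at $1$ for the nodes $i/(2n)$, $0\le i\le n$. The signed measure
$$\delta_1-\sum_il_i\,\delta_{i/(2n)}$$
annihilates polynomials of degree at most $n$. By (8), its positive and negative parts each have mass at most $8^n$.

Normalize these parts and map them by $s\mapsto z_j+sw_j$ to obtain $\nu_1^j$ and $\nu_0^j$. Then $\nu_0^j(\ell)\le p$ and $\nu_1^j(\ell)\ge8^{-n}/2$. So (4) holds with $a=p$ and $M=\lfloor8^{-n}/(2p)\rfloor$.

Apply Lemma 8 with $R=\sqrt d$ and $\omega=d^{-\beta}$. The loss it requires is at most $d^{-b-1/2}\,\mathrm{polylog}\,d$, which is below $d^{-b}$ for large $d$. Hence $\mathsf Q(\varepsilon)\ge8^{-n-1}/p-2$. ∎
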